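# When Does the Indirect Rate-Distortion Function of a Binary i.i.d. Source Have a Closed Form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli($\alpha$) source is observed through a binary symmetric channel with crossover probability $p$, where $0\le p<\alpha\le 1/2$, and is reproduced under Hamming distortion. Its indirect rate-distortion function is known in terms of the root of a transcendental equation. We determine when it has a closed form, meaning an expression in the distortion built from arithmetic operations, radicals, exponentials, logarithms and antiderivatives. The answer depends only on the ratio $\lambda\ge1$ of the costs of the two kinds of encoding error: a closed form exists if and only if $\lambda=1$ or $\lambda=2$. The first case gives the formulas of Shannon and Berger, and the second gives a new one. For any other ratio $n/m$ in lowest terms, an algebraic equation of degree $2(m+n)-3$ must be solved, and equations of lower degree do not suffice. For irrational $\lambda$ there is no formula even if algebraic functions, solutions of linear differential equations, elliptic functions and the Lambert function are allowed. This last statement follows from a criterion for arbitrary finite alphabets, valid on intervals where the rate-distortion function is strictly convex and the optimal reproduction has a fixed support.

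## I. INTRODUCTION

The rate-distortion function (RDF) gives the least rate at which a source can be described within a prescribed average distortion. In *indirect* source coding the encoder has only a noisy version of the source, and the corresponding limit is the indirect RDF (iRDF) [3, Sec. 3.5]. Both functions are defined by an optimization, and explicit formulas are known for only a few models.

The simplest indirect model is a Bernoulli($\alpha$) source seen through a binary symmetric channel (BSC) with crossover probability $p$, under Hamming distortion. With $h$ the binary entropy function, the iRDF is
$$h(\alpha)-h(D)\quad\text{if }p=0,\qquad\qquad \log 2-h\Big(\frac{D-p}{1-2p}\Big)\quad\text{if }\alpha=\tfrac12 . \tag{1}$$
These formulas are due to Shannon [2] and Berger [3, Exc. 3.8]. When bias and noise are both present, Kipnis, Rini and Goldsmith [1] expressed the iRDF through the positive root $r$ of
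$$\frac{\bar\beta u}{e^{ru}-1}+\frac{\beta v}{e^{rv}-1}-\frac{u+v}{e^{r(u+v)}-1}=D-p, \tag{2}$$
where $\bar x=1-x$, $\beta=\alpha\bar p+\bar\alpha p$, $u=(\alpha-p)/\beta$ and $v=(\bar\alpha-p)/\bar\beta$. They remarked that (2) is hard to solve exactly, and gave an explicit upper bound on the iRDF. We ask for which $(\alpha,p)$ a formula such as (1) exists at all.

**Related Work:** The reduction of an indirect problem to a direct one goes back to Dobrushin and Tsybakov [4]; see also [3], [5]. Equation (2) was obtained by combining this reduction with Gallager's dual form of the RDF [6]. Xu, Huang and You [8] construct families of sources with explicit RDFs, whereas our concern is with obstructions to explicitness. Huffmann and Boche [9] study the Turing computability of the optimal test channel as the problem data vary. That is a different question from the form of $R(D)$ for one fixed source.

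Impossibility proofs for closed forms begin with Liouville. Our use of derivations and residues follows Rosenlicht [10] and Ax [11], and our use of monodromy follows Ritt [12] and Khovanskii [13]. The closest recent applications concern other optimization problems. Zong and Song [14] use Rosenlicht's method to exclude Liouvillian formulas for the relative entropy of entanglement. Etesami and Touri [15] use monodromy to exclude closed forms for nonaffine optimal controllers in Witsenhausen's counterexample. We know of no earlier classification of this kind for the RDF of a finite memoryless source.

**Contributions:** Let $0\le p<\alpha\le1/2$ and $\lambda=v/u$.

- The iRDF has a closed form, in the sense of Definition 1, if and only if $\lambda\in\{1,2\}$. For each $\alpha<1/2$ exactly one noise level $p\in(0,\alpha)$ qualifies, and we give the formula.
- If $\lambda=n/m$ in lowest terms, (2) reduces to an algebraic equation of degree $N=2(m+n)-3$. We show that its Galois group contains the alternating group $A_N$ for every $\beta$, with no genericity assumption.
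- If $\alpha$ and $p$ are rational, the two formulas in (1) are the only closed forms.
- For any finite alphabets, consider an interval on which the RDF is strictly convex and the optimal reproduction has a fixed support. If the distortion differences on that support are commensurable, the RDF is a combination of logarithms of piecewise algebraic functions. Otherwise it cannot be written even with the special functions of Definition 1.

Section II states the problem and the results we quote. Section III presents the main results, and Section IV concludes. The longer proofs are in the appendices.

## II. PROBLEM STATEMENT

Let $(X_i,Y_i)$ be i.i.d. pairs over finite alphabets, with $Q(y)=\mathbb P(Y=y)>0$. The encoder sees the $Y_i$. The decoder reproduces the $X_i$ over a finite alphabet, under a real-valued distortion measure $d$. The iRDF is [3]–[5]
$$R_{X|Y}(D)=\min\{I(Y;\hat X):\ \mathbb E\,\hat d(Y,\hat X)\le D\},\qquad \hat d(y,j)=\mathbb E[d(X,j)\mid Y=y].$$
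We abbreviate it to $R(D)$. The direct problem is the case $Y=X$. Logarithms are natural.

**Definition 1.** A *tower* is a finite chain $\mathbb C(D)=K_0\subset K_1\subset\cdots$ of fields of meromorphic functions on a disc, closed under ${}'=d/dD$. Each step $K\subset L$ is of one of the following types.

- **(Q)** $L=K(t)$, where $t'\in K$ or $t'/t\in K$.
- **(A)** $L=K(t)$, where $t$ is algebraic over $K$. The *degree* of the step is $[L:K]$.
- **(L)** $L$ is generated by a fundamental system of solutions of a homogeneous linear differential equation over $K$, together with their derivatives.
- **(W)** $L=K(t,t')$, where $t'=a\rho(t)$ with $a\in K$. Here either $\rho(t)=t/(1+t)$, or $\rho(t)^2$ is a cubic with constant coefficients and distinct roots.

A function is *classical* on an interval if, on some open subinterval, it agrees with an element of a tower. It has a *closed form* there if the tower can be chosen with steps (Q) only.

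Steps (Q) give exponentials, logarithms, radicals, trigonometric functions and their inverses, and all antiderivatives. Steps (L) add hypergeometric functions, Bessel functions and polylogarithms. Steps (W) add the Lambert function and elliptic functions. All of these may be nested, and arbitrary complex constants are allowed. Since agreement on one subinterval suffices, our negative results also exclude piecewise formulas.

### A. Relevant results

We quote four standard facts.

**(F1)** [3], [7]. For $r>0$,
$$\min_{P_{\hat X|Y}}\big\{I(Y;\hat X)+r\,\mathbb E\hat d(Y,\hat X)\big\}=-\max_w\sum_yQ(y)\log Z_y,\qquad Z_y=\sum_jw_je^{-r\hat d(y,j)},$$
where $w$ ranges over probability vectors. The output distribution of any minimizer is a maximizer. A vector $w$ is a maximizer if and only if $\sum_yQ(y)e^{-r\hat d(y,j)}/Z_y\le1$ for all $j$.

**(F2)** [16, Sec. 3.3 and App. B]. A primitive permutation group of degree $N$ that contains a transposition is $S_N$. If it contains a product of two disjoint transpositions, then it contains $A_N$ when $N\ge9$, and it is $S_7$ or a subgroup of $A_7$ when $N=7$.

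**(F3)** [17, Ch. 1]. A step (L) is a Picard–Vessiot extension. Taking the fixed fields of the identity component of its Galois group and of the radical of that component refines it into steps (A), steps (Q), and one *semisimple step*. The latter is a Picard–Vessiot extension $K\subset L$ with a connected semisimple group. Its Lie algebra $\mathfrak g=[\mathfrak g,\mathfrak g]$ consists of the derivations of $L$ that vanish on $K$ and commute with ${}'$. The elements of $L$ killed by all of $\mathfrak g$ are those of $K$.

**(F4)** [18]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open subset of $\mathbb R^k$ is *Nash*, that is, real-analytic and algebraic, off the zero set of some nonzero polynomial.

### B. The binary model

Let $X\sim\mathrm{Bern}(\alpha)$, let $Y$ be its output through a BSC($p$), and let $d$ be the Hamming distortion. By symmetry we take $\alpha,p\le1/2$. If $p\ge\alpha$ the observation is useless, so we assume
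$$0\le p<\alpha\le1/2 .$$
Then $R$ is defined and continuous for $D\ge p$, and it is positive exactly for $D<\alpha$. We have $\mathbb P(Y=1)=\beta$, $\hat d(1,0)-\hat d(1,1)=u$ and $\hat d(0,1)-\hat d(0,0)=v$. Therefore
$$\mathbb E\,\hat d(Y,\hat X)=p+u\,\mathbb P(Y=1,\hat X=0)+v\,\mathbb P(Y=0,\hat X=1). \tag{3}$$
So $u$ and $v$ are the costs of the two kinds of encoding error. With $q=2p\bar p$, their ratio is
$$\lambda=\frac vu=\frac{1-q/\bar\beta}{1-q/\beta}. \tag{4}$$
Hence $\lambda\ge1$, with equality exactly when $p=0$ or $\alpha=1/2$.

## III. RESULTS

### A. Preliminaries

We start from the parametric solution of [1], and include a short verification.

**Proposition 2** ([1]). *For $p<D<\alpha$, equation (2) has a unique positive root $r$. Moreover $R'(D)=-r$ and $R(D)=h(\beta)-g(r)$, where*
$$g(r)=r(D-p)+\log(1-e^{-r(u+v)})-\bar\beta\log(1-e^{-ru})-\beta\log(1-e^{-rv}).$$

*Proof.* Let $\varphi(r)$ be the left side of (2). The function $\kappa(x)=(x/2)^2/\sinh^2(x/2)$ decreases for $x>0$, so
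$$r^2\varphi'(r)=\kappa(r(u+v))-\bar\beta\kappa(ru)-\beta\kappa(rv)<0 .$$
This gives uniqueness. Put
$$f_0=\frac{1-e^{-ru}}{1-e^{-r(u+v)}},\qquad f_1=\frac{1-e^{-rv}}{1-e^{-r(u+v)}}.$$
Define a channel $W(y|\hat x)$ by $W(0|0)=f_0$, $W(1|0)=f_1e^{-ru}$, $W(0|1)=f_0e^{-rv}$ and $W(1|1)=f_1$. By (3), any test channel with distortion $D$ satisfies, for every $r>0$,
$$H(Y|\hat X)\le-\mathbb E\log W(Y|\hat X)=g(r).$$
Equality holds if $W$ is its backward channel. In that case $g$ is stationary at $r$, which says that $D=p+\varphi(r)$.

Both $f_0$ and $f_1$ increase to $1$ with $r$. Hence $1-f_0<\beta<f_1$ holds exactly on a half-line $r>r_0\ge0$. For these $r$, $W$ is the backward channel of a test channel with positive mutual information. As $r\downarrow r_0$, either one output letter loses its mass or the two rows of $W$ merge, so the mutual information tends to zero. Since $\varphi(\infty)=0$, the function $p+\varphi$ maps $(r_0,\infty)$ onto $(p,\alpha)$. Finally, stationarity of $g$ gives $R'=-r$. ∎

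### B. Main Result

**Theorem 3.** *Let $0\le p<\alpha\le1/2$, and consider $R_{X|Y}$ on $(p,\alpha)$.*

*(i) If $\lambda\in\{1,2\}$, then $R_{X|Y}$ has a closed form valid on the whole interval. It is given by (1) or (7), respectively.*

*(ii) Let $\lambda=n/m$ in lowest terms, $\lambda\notin\{1,2\}$, and $N=2(m+n)-3$. Then $z=e^{ru/m}$ is algebraic of degree $N\ge5$ over $\mathbb C(D)$, with Galois group $A_N$ or $S_N$. For each $(m,n)$, the group is $S_N$ for all but at most one value of $\beta$. The function $R_{X|Y}$ is obtained by one step (A) of degree $N$ and steps (Q). On no subinterval is it obtained by steps (Q) and steps (A) of degree less than $N$.*

*(iii) If $\lambda$ is irrational, then $R_{X|Y}$ is not classical.*

*In particular, $R_{X|Y}$ has a closed form if and only if $\lambda\in\{1,2\}$.*

*Proof.* For $\lambda=n/m$ and $s=m+n$, equation (2) reads
$$\psi(z):=\frac{\bar\beta m}{z^m-1}+\frac{\beta n}{z^n-1}-\frac{s}{z^s-1}=\frac{m(D-p)}{u}. \tag{5}$$
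For $\lambda=1$ we have $\psi(z)=1/(z+1)$, which gives (1). The case $\lambda=2$ is solved below.

Part (ii) is proved in Appendix A. In outline, on the unit circle $\psi$ becomes a weighted sum of the cotangents of the angles of a triangle. The triangle inequality shows that this sum has no critical point on the space of triangles. This limits how often its minima along different arcs of the circle can coincide, which forces a large monodromy group.

Part (iii) follows from Theorem 5 below. Indeed, $R$ is strictly convex on $(p,\alpha)$ by Proposition 2, both reproduction letters are used because $R>0$, and the nonzero distortion differences are $\pm u$ and $\pm v$. ∎

The condition $\lambda=2$ is equivalent to
$$3(1-2\alpha)p^2-(3-4\alpha-2\alpha^2)p+\alpha\bar\alpha=0. \tag{6}$$
The left side equals $\alpha\bar\alpha$ at $p=0$ and $-2\alpha\bar\alpha(1-2\alpha)$ at $p=\alpha$. So every $\alpha<1/2$ has exactly one such noise level in $(0,\alpha)$. For $\alpha=1/4$ it is $p=(5-\sqrt{17})/8\approx0.1096$.

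At this noise level, put $E=(D-p)/u$. Equation (5) becomes
$$\frac{z+2}{z^2+z+1}-\frac{\beta}{z+1}=E .$$
Since $0<E<\psi(1)$, this has one root in each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$, and we need the largest. In terms of $y=z+1$ the equation is the cubic $Ey^3-(E+\bar\beta)y^2+(E-1-\beta)y+\beta=0$. Its trigonometric solution and Proposition 2 give
$$R_{X|Y}(D)=h(\beta)+\beta\log(1+z)-\log(1+z+z^2)+(2-\beta-E)\log z, \tag{7}$$
where
$$z=\sigma-1+2\sqrt{\sigma_2}\,\cos\Big(\tfrac13\arccos\frac{\sigma_3}{\sigma_2^{3/2}}\Big),$$
$$\sigma=\frac{E+\bar\beta}{3E},\qquad \sigma_2=\sigma^2+\frac{1+\beta-E}{3E},\qquad \sigma_3=\sigma^3+\frac{\sigma(1+\beta-E)-\beta}{2E}.$$

This family is never encountered at rational parameter values.

**Corollary 4.** *If $\alpha$ and $p$ are rational and $0<p<\alpha<1/2$, then $R_{X|Y}$ has no closed form on $(p,\alpha)$.*

*Proof.* Here $\lambda>1$, so we must exclude $\lambda=2$. By (4), $\lambda=2$ means $q(2-3\beta)=\beta\bar\beta$. Since $(1-2p)^2=1-2q$, this gives
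$$(1-2p)^2(2-3\beta)=(2-\beta)(1-2\beta).$$
Then $x=3-6\beta$ and $y=6(2-3\beta)(1-2p)$ form a rational point, with $0<x<3$, on the elliptic curve
$$y^2=x(x+1)(x+9).$$
Up to a translation of $x$, this is curve 48A3 of [19]. It has rank zero and exactly eight rational points: the point at infinity and the seven with $x\in\{-9,-3,-1,0,3\}$. None of them has $0<x<3$. ∎

For example, the curve plotted in [1] has $\alpha=1/4$ and $p=0.05$, so $\lambda=77/58$. Writing it down requires the root of an equation of degree $267$, whose Galois group contains $A_{267}$.

The obstruction for irrational $\lambda$ is not special to binary alphabets. For a general problem as in Section II, call an open interval $J$ *regular with support $S$* if the following hold:

- $R$ is finite and strictly convex on $J$;
- for every $D\in J$, some optimal test channel has an output distribution with support exactly $S$.

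Every interval of strict convexity contains a regular interval. To see this, apply Baire's theorem to the closed sets of those $D$ that have an optimal output distribution supported on $S$ with all masses at least $1/i$.

**Theorem 5.** *Consider any finite alphabets and any real-valued distortion measure. Let $J$ be regular with support $S$. Let $k$ be the dimension over $\mathbb Q$ of the span of the numbers*
$$\hat d(y,j)-\hat d(y,j'),\qquad y\in\mathcal Y,\quad j,j'\in S .$$
*Then $k\ge1$, and the following hold.*

*(i) If $k=1$, there are constants $c,D_0$ and positive piecewise algebraic functions $A,A_y$ such that, on $J$,*
$$R(D)=\frac{D-D_0}{c}\log A(D)-\sum_yQ(y)\log A_y(D). \tag{8}$$

*(ii) If $k\ge2$, then $R$ is not classical on $J$.*

*Proof.* See Appendix B. ∎

Thus the special functions of Definition 1 never help on a regular interval. If any classical formula exists there, then one of the entropy-like form (8) exists.

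**Remark 6.** The proofs of Proposition 2 and Theorem 3 use only (3), $u,v>0$ and $0<\beta<1$. The classification therefore holds for every binary source under a weighted Hamming distortion with positive weights, with $\lambda=\max\{u/v,\,v/u\}$.

## IV. CONCLUSIONS

The implicit equation in [1] can be removed in exactly three situations: the observation is noiseless, the source is symmetric, or one encoding error costs twice as much as the other. For any other rational cost ratio we found the degree of the equation that has to be solved. For an irrational ratio no classical formula exists, and the same commensurability test applies on the regular intervals of every finite-alphabet RDF. These results concern exact formulas in $D$; equation (2) remains easy to solve numerically. We have not decided whether the group in Theorem 3(ii) is ever $A_N$ rather than $S_N$. None of the conclusions about formulas depends on this.

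## APPENDIX A

### Proof of Theorem 3(ii)

Let $m<n$ be coprime, $s=m+n$ and $0<\beta<1$. The integers $m,n,s$ are pairwise coprime, so the three terms of $\psi$ share no pole other than $z=1$. There the residues cancel, since $\bar\beta+\beta-1=0$. As $\psi(\infty)=0$, the function $\psi$ has only simple poles and has degree
$$(m-1)+(n-1)+(s-1)=N.$$
Hence $z$ has degree $N$ over $\mathbb C(D)$, and its Galois group $G$ is the monodromy group of $\psi$. For $\lambda\notin\{1,2\}$ we have $s\ge4$, so $N\ge5$.

**Step 1: arcs and triangles.** We have $\psi(e^{2it})=\text{const}-\frac i2F(t)$, where
$$F(t)=\bar\beta m\cot mt+\beta n\cot nt-s\cot st .$$
Write $F(t)=f(\cot t)$. Then $f$ is a real odd rational function of degree $N$, with monodromy group $G$. Its $N$ poles are real and simple. They cut the circle $\mathbb R/\pi\mathbb Z\cong\mathbb{RP}^1$ into $N$ open *arcs*.

On the *central arc* $|t|<\pi/s$, the function $F$ increases from $-\infty$ to $+\infty$. Indeed, $\chi(x)=x^2/\sin^2x$ increases on $(0,\pi)$, and for $t\ne0$,
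$$t^2F'(t)=\chi(st)-\bar\beta\chi(mt)-\beta\chi(nt)>0 .$$
Also $F'(0)=(s^2-\bar\beta m^2-\beta n^2)/3>0$.

To describe the other arcs, let $T=\{(A,B):A>0,\ B>0,\ A+B<\pi\}$ and $C=\pi-A-B$. Define on $T$
$$H(A,B)=\bar\beta m\cot A+\beta n\cot B+s\cot C .$$
Then $F(t)=H(A,B)$ whenever $(mt,nt)\equiv(A,B)$ modulo $\pi$. Because $m$ and $n$ are coprime, $t\mapsto(mt,nt)$ is a bijection from $\mathbb R/\pi\mathbb Z$ onto the curve $nA-mB\equiv0$ in $(\mathbb R/\pi\mathbb Z)^2$. So each chord
$$\Gamma_\ell=\{(A,B)\in T:\ nA-mB=\ell\pi\},\qquad \ell\in\mathbb Z,\quad -m<\ell<n,\quad \ell\ne0,$$
corresponds to an interval of values of $t$ that is free of poles.

The ends of such a chord lie on open sides of $T$, so $F\to+\infty$ at both ends. These $s-2$ chords are therefore arcs, which we call *positive*. Their images under $t\mapsto-t$ are $s-2$ *negative* arcs, on which $F\to-\infty$ at both ends. Together with the central arc, this accounts for all $N$ arcs.

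**Step 2: the minima.** Let $\mu_\ell$ be the minimum of $H$ on $\Gamma_\ell$. We claim that
$$\mu_1<\mu_2<\dots<\mu_{n-1},\qquad \mu_{-1}<\mu_{-2}<\dots<\mu_{1-m}, \tag{9}$$
where the second list is empty if $m=1$.

First, $H$ has no critical point in $T$. At such a point we would have $\bar\beta m/\sin^2A=\beta n/\sin^2B=s/\sin^2C$. By the Cauchy–Schwarz inequality,
$$\sin A+\sin B=\Big(\sqrt{\bar\beta\,m/s}+\sqrt{\beta\,n/s}\Big)\sin C\le\sin C .$$
By the law of sines, this contradicts the strict triangle inequality.

Now fix $0<\ell<n$ and consider the part of $T$ where $nA-mB\ge\ell\pi$. There $A\ge\ell\pi/n$, so $B$ and $C$ stay away from $\pi$. Since $\cot A+\cot C=\sin B/(\sin A\sin C)>0$,
$$H\ge\beta n\cot B+(s-\bar\beta m)\cot C .$$
The right side tends to $+\infty$ as $\min\{B,C\}\to0$. So $H$ attains a minimum on this region. Having no critical point, it attains this minimum only on $\Gamma_\ell$. This proves the first chain in (9). The second follows by exchanging $(A,m,\bar\beta)$ with $(B,n,\beta)$.

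In particular, *at most two positive arcs share a minimum, and at most two negative arcs share a maximum.*

**Step 3: $G$ is primitive.** Otherwise, by Lüroth's theorem, $f=f_{\rm out}\circ f_{\rm in}$ with degrees $d_{\rm out},d_{\rm in}>1$. Both degrees are odd, since $N$ is odd. The function $f_{\rm out}$ has $d_{\rm out}$ simple poles. Each of them has $d_{\rm in}$ distinct preimages under $f_{\rm in}$, all real.

After a Möbius change of the intermediate variable, we may assume that $0,1,\infty$ are among these poles. Then $f_{\rm in}$ has only real zeros and poles, and takes the value $1$ at a real point. So $f_{\rm in}$ is real. It follows that $f_{\rm out}$ is real and that its poles lie on $\mathbb{RP}^1$. They cut it into $d_{\rm out}$ open *gaps*.

The map $f_{\rm in}$ sends each arc into a gap. Say that an arc *crosses* its gap if its two ends have different images; it is then mapped onto the gap. By Rolle's theorem, an arc that does not cross contains a critical point of $f_{\rm in}$.

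Fix a gap and one of its ends $P$. At each of the $d_{\rm in}$ preimages of $P$, the map $f_{\rm in}$ is a local diffeomorphism of the circle. So exactly one of the two adjacent arcs is mapped into the gap. A crossing arc accounts for one of these preimages, and a non-crossing arc for zero or two. Hence the gap is crossed by an odd number of arcs.

On all arcs that cross this gap, $f$ has the same range and the same pair of limits at the ends, namely those of $f_{\rm out}$ on the gap. By Step 2 there are at most two such arcs, so there is exactly one. The number of non-crossing arcs is therefore
$$N-d_{\rm out}=d_{\rm out}(d_{\rm in}-1)\ge3(d_{\rm in}-1).$$
This is impossible, because $f_{\rm in}$ has at most $2(d_{\rm in}-1)$ critical points.

**Step 4: a small permutation.** Let $M=\max_\ell\mu_\ell$. The equation $f=M$ has:

- one root on the central arc;
- at least two distinct roots on each positive arc with $\mu_\ell<M$;
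- a root of multiplicity at least two on each positive arc with $\mu_\ell=M$.

This already gives $1+2(s-2)=N$ roots, counted with multiplicity. So there are no others, and all these bounds are exact. By (9), the monodromy around $M$ is a transposition, unless $m\ge2$ and $\mu_{n-1}=\mu_{1-m}$. In that case it is a product of two disjoint transpositions.

This tie occurs for at most one $\beta$. Indeed, $\partial H/\partial\beta=n\cot B-m\cot A$. On $\Gamma_{n-1}$ the angle $A$ is obtuse, so $\mu_{n-1}$ strictly increases with $\beta$. On $\Gamma_{1-m}$ the angle $B$ is obtuse, so $\mu_{1-m}$ strictly decreases.

By Step 3 and (F2), $G=S_N$ if there is no tie, and $G\supseteq A_N$ if $N\ge9$. The only remaining case is a tie for $(m,n)=(2,3)$, where $N=7$.

**Step 5: the case $(2,3)$.** By (F2), it suffices to rule out $G\subseteq A_7$. Suppose that $G\subseteq A_7$. Then $\iota(y)=7-|f^{-1}(y)|$ is even for every $y$. We have $\iota(-y)=\iota(y)$ and $\iota(\infty)=0$, and $\sum_y\iota(y)=12$ by the Riemann–Hurwitz formula. Hence $4$ divides $\iota(0)$.

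The zero of $F$ at $t=0$ is simple, and $t=\pi/2$ is a pole. The other zeros of $f$ therefore come in pairs $\pm x$, and the multiplicities of these pairs form a partition of $3$. The partition $2+1$ would give $\iota(0)=2$. So every zero has odd multiplicity.

It follows that each positive arc contains an even number of distinct zeros, and its mirror image contains equally many. The central arc contains one. For small real $y\ne0$, the equation $f=y$ has exactly one real root near each real zero, and no other real roots. So it has $1$ or $5$ real roots, and its discriminant is negative. For large $y$ all seven roots are real, and the discriminant is positive.

But $G\subseteq A_7$ makes the discriminant a square in $\mathbb C(y)$, so it cannot change sign on the real line. Hence $G=S_7$.

**Step 6: towers.** By Proposition 2, $R$ is obtained from $z$ by logarithms and arithmetic operations. Conversely, suppose that on some subinterval $R$ lies in a tower of steps (Q) and steps (A) of degree less than $N$. Since $z'/z=-(u/m)R''$, one more step (Q) gives a tower containing $z$.

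We show by induction that the minimal polynomial of $z$ over $\mathbb C(D)$ has Galois group containing $A_N$ over every field of the tower. It then stays irreducible, which is a contradiction.

A step $K\subset K(t)$ with $t$ transcendental does not change the group. Suppose that $t$ is algebraic, of degree $e$.

- If $t'\in K$, then $t-\mathrm{Tr}(t)/e$ is constant, so $t\in K$.
- If $t'/t\in K$, then $t^e/\mathrm{Norm}(t)$ is constant, so the extension is cyclic.
- For a step (A), the Galois closure has degree at most $(N-1)!<|A_N|$.

In each case, passing to the Galois closure of $K(t)$ replaces the group by a normal subgroup whose quotient is abelian or has order less than $|A_N|$. Such a subgroup is nontrivial. Since $N\ge5$, it contains $A_N$, and so does the group over $K(t)$. ∎

## APPENDIX B

### Proof of Theorem 5

**Step 1: an algebraic parametrization.** Fix $j_0\in S$ and put $D_0=\mathbb E\hat d(Y,j_0)$. The distortion differences generate a free abelian group of rank $k$. Let $c=(c_1,\dots,c_k)$ be a basis, and write
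$$\hat d(y,j)-\hat d(y,j_0)=c\cdot\nu_{yj},\qquad j\in S .$$
The integer vectors $\nu_{yj}$ generate $\mathbb Z^k$, and $\nu_{yj_0}=0$. For $\xi\in\mathbb R^k$ and a probability vector $w$ on $S$, define
$$\Lambda_w(\xi)=\sum_yQ(y)\log\sum_{j\in S}w_je^{\xi\cdot\nu_{yj}},\qquad \Lambda(\xi)=\max_w\Lambda_w(\xi).$$

Let $-r$ be a supporting slope of $R$ at $D\in J$. Then $r>0$. Apply (F1), with reproduction alphabet $S$, to an optimal channel with support $S$. This gives
$$R(D)+r(D-D_0)=-\Lambda(-rc), \tag{10}$$
and shows that some maximizer $w$ at $\xi=-rc$ has full support $S$. If $r$ is replaced by any other positive number, (10) holds with "$\ge$". Hence
$$D-D_0=c\cdot\nabla\Lambda(-rc) \tag{11}$$
whenever $\Lambda$ is differentiable at $-rc$. For $k=0$ this would force $D=D_0$ throughout $J$, so $k\ge1$.

Put $x_i=e^{\xi_i}$. The optimality conditions in (F1) are semialgebraic in $(x,w)$. By (F4), there is a semialgebraic maximizer $w(x)$ that is Nash off the zero set of a nonzero polynomial. Off that set $\Lambda$ is analytic. Since $\Lambda\ge\Lambda_w$, with equality at $\xi$ for $w=w(x)$, we have there
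$$\nabla\Lambda(\xi)=\nabla\Lambda_w(\xi)\big|_{w=w(x)}=:\Psi(x).$$
The function $\Psi$ is rational in $x$ and $w(x)$, so it is Nash.

**Step 2: the case $k=1$.** As $-r$ runs over the supporting slopes on $J$, the point $x=e^{-rc}$ runs over an interval. By strict convexity, each such $x$ belongs to just one $D\in J$. By (11), $D=D_0+c\Psi(x)$ for all but finitely many of them. So the relation between $D$ and $x$ is semialgebraic, and it has a semialgebraic selection $x=A(D)$. Then (10) is (8), with $A_y=\sum_jw_j(A)A^{\nu_{yj}}$.

**Step 3: setting for $k\ge2$.** Suppose that $R$ agrees on a subinterval with an element of a tower. The functions $x_i=e^{-c_ir}$ of $r$ are algebraically independent over $\mathbb C$, because distinct monomials in them are exponentials with distinct frequencies.

We may therefore shrink the subinterval so that $R$ is analytic, $R''\ne0$, and, with $r=-R'$, the curve $x(r)$ lies in a ball $U$ on which $\Psi$ is Nash. We will use the following observation.

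(∗) *A Nash function on $U$ that vanishes along the curve vanishes on $U$.*

Indeed, let $P(x,\tau)=0$ be an irreducible polynomial equation for the function. Then $P(x,0)$ vanishes along the curve, hence identically. So $P$ is a constant multiple of $\tau$.

Extend the tower by steps (Q) so that it contains $x_1,\dots,x_k$, and refine its steps (L) by (F3). Since $k\ge2$, the $x_i$ are not all algebraic over $\mathbb C(D)$. So there is a step $K\subset L$ such that all the $x_i$ are algebraic over $L$, but not all are algebraic over $K$. This step is not algebraic. Let $\overline K\subset\overline L$ be algebraic closures, taken inside an algebraic closure of the top field. Derivations extend uniquely to them, and their field of constants is still $\mathbb C$.

Let $\delta$ be a derivation of $\overline L$ that vanishes on $K$ and commutes with ${}'$. Put $\theta_i=\delta x_i/x_i$. We have $\theta_i'=\delta(x_i'/x_i)$, and $x_i'/(c_ix_i)$ does not depend on $i$. Therefore
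$$\gamma_i(\delta):=\frac{\theta_i}{c_i}-\frac{\theta_1}{c_1}\in\mathbb C. \tag{12}$$

Put $\Phi=c\cdot\Psi$ and $\Phi_i=x_i\,\partial\Phi/\partial x_i$. By (11), $\Phi(x)=D-D_0\in K$. Applying $\delta$, and separately differentiating in $r$, gives
$$\sum_i\theta_i\Phi_i(x)=0,\qquad \sum_ic_i\Phi_i(x)=-\frac{dD}{dr}\ne0. \tag{13}$$
To justify the chain rule for $\delta$, apply $\delta$ to an irreducible equation $P(x,\Phi)=0$. The factor $\partial_\tau P(x,\Phi)$ is not identically zero along the curve, by (∗).

**Step 4: the step is not semisimple.** Suppose that it is, and let $\delta,\epsilon\in\mathfrak g$. From
$$[\delta,\epsilon]x_i/x_i=\delta(\epsilon x_i/x_i)-\epsilon(\delta x_i/x_i)$$
we get $\gamma_i([\delta,\epsilon])=\delta\gamma_i(\epsilon)-\epsilon\gamma_i(\delta)=0$. Since $\mathfrak g=[\mathfrak g,\mathfrak g]$, every $\gamma_i$ vanishes on $\mathfrak g$. So $\theta$ is a multiple of $c$, and (13) gives $\theta=0$.

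Thus $\mathfrak g$ kills each $x_i$. It then kills the coefficients of the minimal polynomial of $x_i$ over $L$. By (F3) these coefficients lie in $K$, contrary to the choice of the step.

**Step 5: residues.** The step is therefore of type (Q) or (W), with $t$ transcendental over $K$. In each case $t'=a\rho(t)$ with $a\in K$, where $\rho(t)$ is $1$, $t$, $t/(1+t)$ or the square root of a cubic. The derivation $\delta=\rho(t)\,\partial/\partial t$ of $\overline L$ over $K$ commutes with ${}'$, because the commutator vanishes on $K$ and on $t$.

Consider the function field $\overline K(t,\rho(t),x_1,\dots,x_k)$ in one variable over $\overline K$, and the differential $\eta=dt/\rho(t)$. This differential is $dt$, $dt/t$, $dt/t+dt$, or holomorphic. So all its residues are integers. Moreover, $dx_i/x_i=\theta_i\eta$. Multiplying (12) by $\eta$ and taking residues gives, at every place $\mathfrak p$,
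$$\frac{\mathrm{ord}_{\mathfrak p}\,x_i}{c_i}-\frac{\mathrm{ord}_{\mathfrak p}\,x_1}{c_1}=\gamma_i\,\mathrm{res}_{\mathfrak p}\,\eta .$$

The real linear map $o\mapsto(o_i/c_i-o_1/c_1)_i$ has kernel $\mathbb Rc$. As $k\ge2$, this line contains no nonzero integer vector. Hence the group generated by the vectors $(\mathrm{ord}_{\mathfrak p}\,x_i)_i$ embeds in $\mathbb Z\gamma$, and so it is cyclic. It is nonzero, because some $x_i\notin\overline K$. Let $b\in\mathbb Z^k\setminus\{0\}$ generate it.

If $e\in\mathbb Z^k$ and $e\cdot b=0$, then $\prod_ix_i^{e_i}$ has no zeros or poles. So it lies in $\overline K$, and $e\cdot\theta=0$. Thus $\theta$ is a multiple of $b$. It is a nonzero multiple, again because some $x_i\notin\overline K$. By (13), $\sum_ib_i\Phi_i=0$ along the curve.

**Step 6: convexity.** By the symmetry of the Hessian,
$$0=\sum_ib_i\Phi_i=b^{\mathsf T}\nabla^2\Lambda(-rc)\,c=-\frac{d}{dr}\big[b\cdot\Psi(x(r))\big].$$
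So $b\cdot\Psi$ is constant along the curve, and by (∗) it is constant on $U$.

Take $\xi=-rc$ on the curve. Then $\tau\mapsto\Lambda(\xi+\tau b)$ is affine near $\tau=0$. Let $w$ be a maximizer at $\xi$ with full support $S$. The function $\tau\mapsto\Lambda_w(\xi+\tau b)$ lies below this affine function and touches it at $0$. So its second derivative at $0$ is at most zero. That derivative equals
$$\sum_yQ(y)\,\mathrm{Var}\big(b\cdot\nu_{yJ_y}\big),$$
where $J_y$ takes each value $j\in S$ with positive probability, proportional to $w_je^{\xi\cdot\nu_{yj}}$.

Every variance must therefore vanish, so $b\cdot\nu_{yj}=b\cdot\nu_{yj_0}=0$ for all $y$ and $j$. The vectors $\nu_{yj}$ generate $\mathbb Z^k$, so $b=0$. This contradiction proves (ii). ∎
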